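# Proper Multiclass Losses: Rank, Smoothness, and Low-Dimensional Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery of class probabilities from low-dimensional multiclass predictors is studied. Saberian and Vasconcelos (2019) showed that a $\gamma-\phi$ loss for $M$ classes is proper when its code matrix has rank at least $M-1$. It is shown here that, for all $\phi$ outside a meager set of continuously differentiable functions, the rank condition can be replaced by the weakest possible one: that the codewords be distinct. In particular, a single margin enforcing loss, arbitrarily close to the exponential or logistic loss, is proper for every number of classes, every dimension $d$, and every set of distinct codewords. Two outputs then determine all $M$ probabilities exactly, even at a local minimizer of the conditional risk. The smoothness of this loss is optimal. The derivative $\phi'$ can have any modulus of continuity weaker than Lipschitz, whereas a Lipschitz derivative makes rank $M-1$ necessary. The cost of a low dimension is finally quantified. A bound on the probability error by a power of the excess risk has exponent at most $d/(M-1+d)$, and an explicit loss attains this exponent within a factor of eight for an explicit family of codeword sets.

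**Keywords:** Multiclass Boosting, Proper Losses, Codewords, Prediction Dimension, Excess Risk Bounds.

## 1. Introduction

Many multiclass methods represent $M$ classes by codewords in $\mathbb{R}^d$ and learn a $d$-dimensional predictor. Since the cost of the predictor grows with $d$, low dimensions are attractive when there are many classes. On the other hand, applications that need confidence scores require a *proper* loss, one whose optimal predictions determine the posterior class probabilities.

Saberian and Vasconcelos (2019) introduced the $\gamma-\phi$ losses, which include multiclass versions of the exponential and logistic losses. Their Theorem 7 states that these losses are proper when the code matrix has rank at least $M-1$. This excludes all predictors with $d<M-1$, and the restriction appears to be unavoidable. A posterior has $M-1$ degrees of freedom, while setting the gradient of the risk to zero gives only $d$ equations.

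In this work, we show that the restriction can be removed. Minimality is a stronger condition than stationarity, and for a typical continuously differentiable $\phi$ it supplies all the missing information. There are three contributions.

1. For a dense $G_\delta$ set of functions $\phi$, the $\gamma-\phi$ loss is proper for all sets of distinct codewords. The same $\phi$ serves every $\gamma$ with positive, locally Lipschitz derivative, every $M$, and every $d$ (Theorem 1).
2. The smoothness threshold is exactly Lipschitz continuity of $\phi'$. Any weaker modulus of continuity is compatible with Theorem 1, but a Lipschitz derivative forces rank $M-1$ (Theorem 2).
3. The dimension controls the rate of recovery. For suitable codewords, the best exponent in an excess risk bound for the posterior is of order $d/M$ (Theorems 3 and 4).

These results concern the information carried by minimizers of the risk. The losses are not convex, and we do not claim that a boosting algorithm finds their minimizers.

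The remaining sections are arranged as follows. Section 2 discusses earlier work and Section 3 introduces the definitions. The rank condition is removed in Section 4, and the role of smoothness is settled in Section 5. Section 6 treats approximate minimizers and Section 7 concludes. Proofs are given in the appendices.

## 2. Related work

### 2.1. Predictors of full dimension

The consistency of multiclass losses was studied by Zhang (2004) and Tewari and Bartlett (2007), and their properness by Williamson et al. (2016). Within the $\gamma-\phi$ family, the closest result to ours is Theorem 7 of Saberian and Vasconcelos (2019). Wang and Scott (2023) later gave sufficient conditions for these losses to be classification calibrated. Bao and Takatsu (2025) showed that, for a broad class of proper losses, the exponent of an excess risk bound for the posterior cannot exceed $1/2$. All these results use at least $M-1$ outputs.

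### 2.2. Predictors of low dimension

The margins attainable when $d<M-1$ were studied by Jiang et al. (2024) and Alcala et al. (2026). With regard to probabilities, the known results are mostly negative. A convex loss needs $M-1$ dimensions even to identify the most probable class (Ramaswamy and Agarwal, 2016). Guarantees in lower dimension have been obtained by assuming low noise or accepting a residual error (Zhang and Scott, 2023; Nueve et al., 2024). Frongillo and Kash (2021) prove dimension bounds for statistics identified by linear equations, and Jia (2026) proves bounds for central moments under smoothness assumptions on the loss and its report map.

Frongillo and Kash also note that one output suffices if no regularity is imposed, since a distribution can be encoded in one real number. Such an encoding gives a discontinuous loss. Our losses are continuously differentiable, have the $\gamma-\phi$ form, and do not depend on the number of classes or on the codewords.

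### 2.3. Origins of the techniques

The idea of hiding a countable dense family of functions inside one monotone function is due to Maiorov and Pinkus (1999), who used it to build a universal activation function. Irrational windings of a torus were used by Yarotsky (2021) to let one parameter control many values. The failure of dimension counting under low smoothness goes back to Whitney (1935). A geometric analogue of Theorem 1 is the result of Wieacker (1988) that a typical compact set has a smooth convex hull. The steps specific to this work are Lemmas 3 and 4.

## 3. Multiclass losses

### 3.1. $\gamma-\phi$ losses

Let $\mathcal{Y}=\{y^1,\dots,y^M\}$ be codewords in $\mathbb{R}^d$, not all equal. They need not be centered or of unit norm. For a prediction $f\in\mathbb{R}^d$, let

$$v_{kl}(f)=\tfrac12\langle y^k-y^l,f\rangle,\qquad A_k(f)=\sum_{l\ne k}\phi(v_{kl}(f)).$$

The $\gamma-\phi$ loss of class $k$ and the conditional risk are

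$$L_k(f)=\gamma(A_k(f)),\qquad R_\eta(f)=\sum_{k=1}^M\eta_kL_k(f),\tag{1}$$

where the posterior $\eta$ lies in the probability simplex $\Delta$. We write $\Delta_\tau$ for the set of posteriors with all $\eta_k\ge\tau$. Two assumptions are made throughout.

- The function $\gamma:(0,\infty)\to(0,\infty)$ has a positive, locally Lipschitz derivative.
- The function $\phi$ belongs to the set $\Phi$ of $C^1$ functions $\mathbb{R}\to(0,\infty)$ with $\phi'<0$.

Examples are the exponential loss, with $\gamma(v)=v$ and $\phi(v)=e^{-v}$, and the logistic loss, with $\gamma(v)=\log(1+v)$ and $\phi(v)=e^{-2v}$. Since $\gamma$ increases and $\phi$ decreases, all these losses are margin enforcing (Saberian and Vasconcelos, 2019, Theorem 5).

We give $\Phi$ the topology of locally uniform convergence of $\phi$ and $\phi'$. It is a $G_\delta$ subset of the Fréchet space $C^1(\mathbb{R})$, and hence a Baire space.

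### 3.2. Proper losses

**Definition 1** *A loss is proper for $\mathcal{Y}$ if no $f\in\mathbb{R}^d$ is a global minimizer of $R_\eta$ for two different $\eta\in\Delta$. It is proper at local minimizers if no $f$ is a local minimizer of $R_\eta$ for two different $\eta\in\Delta$.*

The second property implies the first. Let

$$r=\dim\operatorname{span}\{y^k-y^l\}\le\min(d,M-1).$$

For centered codewords, $r$ is the rank of the code matrix. In this notation, Theorem 7 of Saberian and Vasconcelos (2019) says that the loss is proper if $r=M-1$. The loss depends only on the projection of $f$ onto the span above, so we take $d=r$ in Lemma 1 and in the proofs whenever convenient.

Properness is informative only if minimizers exist. We call the loss *coercive* if both $\gamma$ and $\phi$ are unbounded, as in the two examples above. The *excess risk* is

$$\mathcal{E}(f,\eta)=R_\eta(f)-\inf_{f'}R_\eta(f').$$

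**Lemma 1** *Let the loss be coercive, $d=r$, and $\tau>0$. There is a $\rho$ such that $\|f\|\le\rho$ whenever $\eta\in\Delta_\tau$ and $\mathcal{E}(f,\eta)\le1$. In particular, $R_\eta$ has a global minimizer whenever all $\eta_k$ are positive.*

**Proof** See Appendix A.1. ■

## 4. Properness without the rank condition

Consider four codewords at the corners of a square, listed in cyclic order. Under the exponential loss, the posteriors $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$ both have optimal prediction $f=0$. In this section, we show that an arbitrarily small change of $\phi$ removes every ambiguity of this kind, for all sets of distinct codewords at once.

### 4.1. Rich functions

We use functions that contain a small, rapidly oscillating copy of every periodic function.

**Definition 2** *A function $\phi\in\Phi$ is rich if, for every continuous 1-periodic $\psi$ and every integer $s\ge1$, there are $\lambda\in(0,1/s)$, $a>0$, and $g\in C^2([-s,s])$ such that*

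$$(1+\|g''\|_\infty)\,\lambda^2<\frac as,\qquad \|\phi-g-a\,\psi(\cdot/\lambda)\|_\infty<\frac as,\tag{2}$$

*where the norms are taken over $[-s,s]$.*

The first inequality says that, over one period, the oscillation dominates the curvature of $g$. This only requires the amplitude $a$ to be much larger than $\lambda^2$. The slope $a/\lambda$ can still be very small, so richness is compatible with monotonicity.

We say that $\phi$ is *$\epsilon$-close* to $\phi_0$ if $|\phi-\phi_0|\le\epsilon\phi_0$ and $|\phi'-\phi_0'|\le\epsilon|\phi_0'|$ on all of $\mathbb{R}$. For $\epsilon<1$, this preserves coercivity.

**Lemma 2** *The rich functions form a dense $G_\delta$ subset of $\Phi$. Moreover, let $\phi_0\in\Phi$ be $C^2$, let $\epsilon\in(0,1)$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. There is a rich $\phi$ that is $\epsilon$-close to $\phi_0$ and satisfies*

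$$|(\phi-\phi_0)'(v)-(\phi-\phi_0)'(v')|\le\omega(|v-v'|)\qquad\forall v\ne v'.\tag{3}$$

**Proof** See Appendix A.2. ■

### 4.2. The periodic risk

Given a continuous 1-periodic $\psi$ and weights $c\in[0,\infty)^M$, define the *periodic risk*

$$F_c(z)=\sum_{k=1}^M c_k\sum_{l\ne k}\psi(v_{kl}(z)),\qquad z\in\mathbb{R}^d.\tag{4}$$

The next lemma shows that, if $\phi$ contains a copy of $\psi$ at scale $\lambda$, then a minimizer $f$ of (1) yields a near minimizer $f/\lambda$ of (4).

**Lemma 3** *Given $\gamma,\phi,\mathcal{Y}$ and $\rho>0$, there are constants $s_0$ and $C$ with the following property. Let $a,\lambda>0$ and $g\in C^2([-s_0,s_0])$, and put*

$$\kappa=1+\|g''\|_\infty,\qquad e_0=\|\phi-g-a\,\psi(\cdot/\lambda)\|_\infty,$$

*with norms over $[-s_0,s_0]$. Let $\|f\|\le\rho$, $\eta\in\Delta$, and $c_k=\eta_k\gamma'(A_k(f))$. Suppose that $0<2W\lambda\le1$ and that*

1. *every closed ball of radius $W$ in $\mathbb{R}^d$ contains a point $z$ with $F_c(z)\le\mu$;*
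2. *$R_\eta(f)\le R_\eta(f+h)+\delta$ whenever $\|h\|\le2W\lambda$.*

*Then*

$$F_c(f/\lambda)\le\mu+\frac{\delta+C(\kappa W^2\lambda^2+e_0)}{a}.\tag{5}$$

**Proof** See Appendix B.1. ■

It remains to show that some periodic risk distinguishes any two weight vectors. The difficulty is that the $v_{kl}(z)$ cannot be chosen freely modulo one. For the square, several of them are equal for all $z$. The following lemma holds regardless of such relations.

**Lemma 4** *Let the codewords be distinct. Let $c,c'\in[0,\infty)^M$ be nonzero, have the same support, and not be proportional. There are a continuous 1-periodic $\psi$ and numbers $\mu,\mu'$ and $W>0$ such that*

1. *every closed ball of radius $W$ contains points $z,z'$ with $F_c(z)\le\mu$ and $F_{c'}(z')\le\mu'$;*
2. *$\inf_z\,[F_c(z)+F_{c'}(z)]>\mu+\mu'$.*

**Proof** See Appendix B.2. ■

### 4.3. Distinct codewords suffice

Together, the three lemmas give the main result.

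**Theorem 1** *Let $\phi$ belong to the dense $G_\delta$ set of rich functions. For every $\gamma$, every number of classes $M$, every dimension $d$, and every set $\mathcal{Y}$ of $M$ distinct codewords in $\mathbb{R}^d$, the $\gamma-\phi$ loss is proper at local minimizers.*

**Proof** See Appendix B.3. ■

The condition on $\mathcal{Y}$ cannot be weakened. If $y^k=y^l$, then $L_k=L_l$, and moving probability between these classes leaves the risk unchanged. A coercive loss with rich $\phi$ is therefore proper *if and only if* the codewords are distinct.

In particular, the theorem applies to the codeword sets of maximum margin capacity of Saberian and Vasconcelos (2019) in every dimension $d\ge2$. These have distinct codewords, because a repeated codeword allows no positive margin while the regular $M$-gon does. By Lemma 2, the loss can be taken arbitrarily close to the exponential or logistic loss.

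## 5. Smoothness vs. rank

By (3), the derivative of a rich function can be locally Hölder of every exponent below one. It can even have local modulus of continuity $t\log\log(1/t)$. We next show that the remaining step to Lipschitz continuity changes the answer.

**Theorem 2** *Let $\phi'$ be locally Lipschitz. For almost every $\eta\in\Delta$ and every global minimizer $f$ of $R_\eta$, the posteriors for which $f$ is a global minimizer form a convex set of dimension $M-1-r$. In particular, a coercive loss of this kind is proper if and only if $r=M-1$.*

**Proof** See Appendix C.1. ■

Saberian and Vasconcelos (2019, Section 7.2) argue from the stationarity equations that recovery is possible only when these have a single solution in $\Delta$. That argument does not separate minimizers from other stationary points. Theorem 2 shows that the resulting need for rank $M-1$ is real when $\phi'$ is Lipschitz, with no convexity assumption. Theorem 1 shows that it disappears under any weaker modulus of continuity. Table 1 summarizes the situation.

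Table 1: Conditions for a coercive $\gamma-\phi$ loss to be proper.

| Function $\phi$ | Condition on the codewords | Reference |
|---|---|---|
| any $\phi\in\Phi$ | $r=M-1$ is sufficient | Saberian and Vasconcelos (2019) |
| $\phi'$ locally Lipschitz | $r=M-1$ is necessary and sufficient | Theorem 2 |
| rich (a dense $G_\delta$ set) | distinctness is necessary and sufficient | Theorem 1 |

## 6. Approximate minimizers

Learning produces only approximate minimizers. To decode these, we select the posterior under which the prediction is closest to optimal,

$$\hat\eta(f)\in\arg\min_{\eta\in\Delta}\mathcal{E}(f,\eta).\tag{6}$$

The objective is convex in $\eta$, and $\hat\eta$ can be chosen Borel measurable (Appendix D.1).

### 6.1. Consistency

**Corollary 1** *Let the loss be coercive, $\phi$ rich, and the codewords distinct. Let $X$ be an example whose posterior $\eta(X)$ has positive entries almost surely. If measurable predictors $f_n$ satisfy $E\{\mathcal{E}(f_n(X),\eta(X))\}\to0$, then*

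$$E\|\hat\eta(f_n(X))-\eta(X)\|\to0,$$

*and the error of the rule $\arg\max_k\hat\eta_k(f_n(x))$ converges to the Bayes error.*

**Proof** See Appendix D.1. ■

The decision here is based on the decoded posterior. No such guarantee is claimed for the rule that selects the codeword of largest projection.

### 6.2. Dimension vs. rate

We say that a decoder $\hat\eta:\mathbb{R}^d\to\Delta$ *achieves exponent* $\beta>0$ if, for every $\tau>0$, there is a $C$ such that

$$\|\hat\eta(f)-\eta\|\le C\,\mathcal{E}(f,\eta)^\beta\qquad\forall f\in\mathbb{R}^d,\ \eta\in\Delta_\tau.\tag{7}$$

The constant may depend on the loss and the codewords. The dimension limits the exponent.

**Theorem 3** *For any coercive $\gamma-\phi$ loss, any codewords, and any decoder, an achieved exponent satisfies*

$$\beta\le\frac{r}{M-1+r}\le\frac{d}{M-1+d}.$$

**Proof** See Appendix D.2. ■

For $r=M-1$ this is the familiar exponent $1/2$. To approach the bound in low dimension, we use codewords that are far from satisfying any integer relation.

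**Definition 3** *A codeword set has Diophantine type $\nu\ge0$ if, for some $c_0>0$,*

$$\Big\|\sum_{k<M}b_k(y^k-y^M)\Big\|\ge c_0\|b\|_1^{-\nu}\qquad\forall b\in\mathbb{Z}^{M-1}\setminus\{0\}.$$

**Lemma 5** *Let $2\le d\le M-1$.*

1. *Let $M$ be prime, $d=2t$, and $q=e^{2\pi\mathrm{i}/M}$. The centered, unit norm codewords $y^k=t^{-1/2}(q^k,q^{2k},\dots,q^{tk})\in\mathbb{C}^t=\mathbb{R}^d$ have type $\nu=(M-1)/d-1$.*
2. *For any $M$, independent uniform unit vectors in $\mathbb{R}^d$ almost surely have type $\nu$ for every $\nu>(M-1)/(d-1)-1$.*

**Proof** See Appendix D.3. ■

**Theorem 4** *Let $\phi_0\in\Phi$ be $C^2$ and unbounded, and let $\epsilon\in(0,1)$. There is a $\phi\in\Phi$, $\epsilon$-close to $\phi_0$, with the following property. For every unbounded $\gamma$ and every codeword set of Diophantine type $\nu$, the decoder (6) achieves every exponent*

$$\beta<\frac{1}{8\nu+10}.$$

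**Proof** See Appendix D.4. ■

This $\phi$ is given by the series (11). It is a different function from that of Lemma 2, and we only claim that it is $C^1$. For the codewords of Lemma 5.1, it achieves every exponent below

$$\frac{d}{8(M-1)+2d},$$

which is within a factor of eight of Theorem 3. For random codewords and arbitrary $M$, the same expression holds with $d-1$ in place of $d$. In both cases, the best exponent is of order $d/M$.

## 7. Conclusion

We have shown that the rank condition for properness of $\gamma-\phi$ losses is a consequence of smoothness. It is necessary when $\phi'$ is Lipschitz. For a typical continuously differentiable $\phi$, distinct codewords suffice, and one loss recovers any number of class probabilities from a planar predictor. A low dimension is paid for in the rate of recovery, whose best exponent is of order $d/M$. Two questions remain open: whether a $\gamma-\phi$ loss attains the exact exponent $d/(M-1+d)$, and whether the resulting nonconvex risks can be minimized efficiently.

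## Appendix A. Losses

### A.1. Proof of Lemma 1

Since $d=r$, the function $n(f)=\max_{k,l}v_{kl}(f)$ is a norm, and some $v_{kl}(f)$ equals $-n(f)$. If $\eta\in\Delta_\tau$ and $\mathcal{E}(f,\eta)\le1$, then

$$\tau\,\gamma(\phi(-n(f)))\le R_\eta(f)\le R_\eta(0)+1=\gamma((M-1)\phi(0))+1.$$

The left side tends to infinity with $n(f)$, so $f$ is bounded. A minimizer exists by continuity.

### A.2. Proof of Lemma 2

*Construction.* Let $\psi_1,\psi_2,\dots$ list the 1-periodic trigonometric polynomials with rational coefficients, each infinitely often. Let $\chi_j$ be smooth, compactly supported, and equal to one on $[-j,j]$. Starting from $\phi_0$, define $\phi_j=\phi_{j-1}+w_j$, where

$$w_j(v)=a_j\chi_j(v)\psi_j(v/\lambda_j),\qquad a_j=j\Big(1+\max_{[-j,j]}|\phi_{j-1}''|\Big)\lambda_j^2,$$

and $\lambda_j\in(0,1/j]$ is still to be chosen. For a constant $C_j$ independent of $\lambda_j$, we have $\|w_j^{(i)}\|_\infty\le C_j\lambda_j^{2-i}$ for $i=0,1,2$. Since $\omega$ is nondecreasing,

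$$|w_j'(v)-w_j'(v')|\le2C_j\min(\lambda_j,|v-v'|)\le2C_j\Big(\sup_{t\le\lambda_j}\frac{t}{\omega(t)}\Big)\omega(|v-v'|).$$

The supremum tends to zero with $\lambda_j$. Also, $\phi_0$ and $|\phi_0'|$ are bounded away from zero on the support of $\chi_j$. Hence $\lambda_j$ can be taken so small that

- $|w_j|\le2^{-j}\epsilon\phi_0$ and $|w_j'|\le2^{-j}\epsilon|\phi_0'|$;
- $w_j'$ has modulus of continuity at most $2^{-j}\omega$;
- $\|w_j\|_\infty\le2^{-j}a_i$ for all $i<j$.

By the first condition, $\phi=\phi_0+\sum_jw_j$ converges locally in $C^1$ and is $\epsilon$-close to $\phi_0$. Since $\epsilon<1$, it lies in $\Phi$. The second condition gives (3).

*Richness.* Given $\psi$ and $s$, choose $j>2s$ with $\|\psi-\psi_j\|_\infty<1/(2s)$. Take $g=\phi_{j-1}$, $a=a_j$, and $\lambda=\lambda_j$. On $[-s,s]$ we have $(1+\|g''\|_\infty)\lambda^2\le a/j$. By the third condition,

$$\|\phi-g-a\psi(\cdot/\lambda)\|_\infty\le a\|\psi-\psi_j\|_\infty+\sum_{i>j}\|w_i\|_\infty<\frac a{2s}+2^{-j}a<\frac as.$$

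*Category.* For fixed $\psi$ and $s$, the set of $\phi$ for which (2) has a solution is open. It suffices to check Definition 2 for rational trigonometric polynomials, by approximating $\psi$ within $1/(2s)$ and using $2s$ in place of $s$. The rich functions thus form a $G_\delta$ set. The $C^2$ members of $\Phi$ are dense, by convolution with a smooth, compactly supported probability density. Each of them is a limit of rich functions, by the construction with $\epsilon\to0$.

## Appendix B. Properness without the rank condition

### B.1. Proof of Lemma 3

Choose $s_0$ so that all $|v_{kl}|\le s_0$ on the ball of radius $\rho+1$. On this ball, each $A_k$ is Lipschitz and takes values in a compact interval of $(0,\infty)$, on which $\gamma'$ is bounded and Lipschitz. Hence, for $\|h\|\le1$,

$$R_\eta(f+h)-R_\eta(f)\le\sum_kc_k[A_k(f+h)-A_k(f)]+C\|h\|^2.$$

In the sum, replace $\phi$ by $g+a\psi(\cdot/\lambda)$, at a cost of at most $Ce_0$, and expand $g$ to first order. Since $\kappa\ge1$,

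$$R_\eta(f+h)-R_\eta(f)\le\langle b,h\rangle+a\Big[F_c\Big(\frac{f+h}{\lambda}\Big)-F_c\Big(\frac f\lambda\Big)\Big]+C(\kappa\|h\|^2+e_0),\tag{8}$$

where $b=\frac12\sum_kc_k\sum_{l\ne k}g'(v_{kl}(f))(y^k-y^l)$.

The vector $b$ need not be small, so we choose $h$ to make its contribution nonpositive. Let $w$ be a unit vector with $\langle b,w\rangle=-\|b\|$. By assumption 1, there is a $z$ within distance $W$ of $f/\lambda+Ww$ such that $F_c(z)\le\mu$. Put $h=\lambda z-f$. Then $\|h\|\le2W\lambda$ and

$$\langle b,h\rangle\le\lambda(-W\|b\|+W\|b\|)=0.$$

By assumption 2, the left side of (8) is at least $-\delta$. Rearranging gives (5).

### B.2. Proof of Lemma 4

Let $I$ be the common support of $c$ and $c'$. It has at least two elements, since the vectors are not proportional. After relabeling, $1,2\in I$. Let $P=\{(k,l):k\in I,\ l\ne k\}$.

*Step 1: reduction to a torus.* Let $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and $u(z)=(\frac12\langle y^k,z\rangle)_{k\le M}$. Let $G$ be the closure in $\mathbb{T}^M$ of $\{u(z)+t\mathbf{1}:z\in\mathbb{R}^d,\ t\in\mathbb{R}\}$. For $\theta\in G$, put

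$$H_c(\theta)=\sum_{(k,l)\in P}c_k\,\psi(\theta_k-\theta_l),$$

so that $F_c(z)=H_c(u(z))$. We claim that it suffices to find a continuous $\psi$ for which $H_c$ and $H_{c'}$ have no common minimizer on $G$.

In that case, compactness gives $\mu>\min H_c$ and $\mu'>\min H_{c'}$ with $\mu+\mu'<\min(H_c+H_{c'})$. This proves statement 2. The set $O=\{\theta\in G:H_c(\theta)<\mu\}$ is nonempty, open, and invariant under adding $t\mathbf{1}$. By the definition of $G$, the translates $O-u(z)$ cover $G$. Finitely many suffice, say with $\|z\|\le W$. For every $z_0$ there is then a $z$ with $\|z\|\le W$ and $u(z_0+z)\in O$. The same argument applies to $c'$, and the larger of the two radii gives statement 1.

*Step 2: integer patterns.* The group $G$ is closed and connected, so it is a subtorus. It is therefore the image of a subspace $V\subseteq\mathbb{R}^M$ that has a basis of integer vectors and contains $u(\mathbb{R}^d)$ and $\mathbf{1}$. Since the codewords are distinct, some $u(z)$ has distinct entries. Rational vectors are dense in $V$, so $V$ contains an integer vector $m^0$ with distinct entries. We may assume $m^0_1=0$.

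Let $K=\max_{k,l}|m^0_k-m^0_l|$ and $D=\{\pm1,\dots,\pm K\}$. Define the finite set

$$\mathcal{M}=\{m\in\mathbb{Z}^M:\ m_1=0,\ m_k-m_l\in D\ \ \forall(k,l)\in P\},$$

which contains $m^0$. For $m\in\mathcal{M}$, define the linear map $N_m:\mathbb{R}^I\to\mathbb{R}^D$ by

$$N_m(b)_j=\sum_{(k,l)\in P:\ m_k-m_l=j}b_k.$$

This map is injective. To see it, consider the identity of Laurent polynomials

$$\sum_{j\in D}N_m(b)_j\,T^j=\Big(\sum_{k\in I}b_kT^{m_k}\Big)\Big(\sum_{l=1}^MT^{-m_l}\Big)-\sum_{k\in I}b_k.$$

If $b\ne0$, the first factor is nonzero, because the $m_k$ with $k\in I$ are distinct. The second factor has at least two terms. The highest and lowest terms of the product then have different degrees. So the product is not constant, and $N_m(b)\ne0$.

*Step 3: prescribing $\psi$ on a finite set.* Let $p^1,\dots,p^N\in\mathbb{R}^D$ list the unit vectors

$$-\frac{N_m(c)}{\|N_m(c)\|},\qquad-\frac{N_m(c')}{\|N_m(c')\|},\qquad m\in\mathcal{M}.$$

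Choose reals $x_1,\dots,x_N$ such that $1,x_1,\dots,x_N$ are linearly independent over $\mathbb{Q}$. The points $jx_i$, for $j\in D$ and $i\le N$, are distinct in $\mathbb{T}$. Let $\Omega$ be the set of these points, and let $\psi^0$ be a continuous function on $\mathbb{T}$ with $\psi^0(jx_i)=p^i_j$. Write $H^0_c$ for $H_c$ with $\psi=\psi^0$, and let

$$Z=\{\theta\in G:\ \theta_k-\theta_l\in\Omega\ \ \forall(k,l)\in P\}.$$

This set is compact and contains $x_1m^0$.

*Step 4: the structure of $Z$.* Let $\theta\in Z$, with $\theta_1-\theta_2=jx_i$. For $l\ge3$, write $\theta_1-\theta_l=j'x_{i'}$ and $\theta_2-\theta_l=j''x_{i''}$. Then

$$jx_i+j''x_{i''}-j'x_{i'}=0\quad\text{in }\mathbb{T},$$

with $j,j',j''\ne0$. Unless $i=i'=i''$, one index appears exactly once, which contradicts rational independence. Hence $\theta=\theta_1\mathbf{1}+x_im$ for an integer vector $m$ with $m_1=0$. For $(k,l)\in P$ we have $(m_k-m_l)x_i\in\Omega$, and independence gives $m_k-m_l\in D$. Thus $m\in\mathcal{M}$.

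The closed group $G$ contains $x_im$ and all its integer multiples. Since $x_i$ is irrational, $G$ contains $tm$ for every real $t$. It follows that, for *every* $n\le N$,

$$x_nm\in Z,\qquad H^0_c(x_nm)=\langle N_m(c),p^n\rangle,\qquad\text{while}\qquad H^0_c(\theta)=\langle N_m(c),p^i\rangle.\tag{9}$$

Suppose that $\theta$ minimizes $H^0_c$ on $Z$. One of the $p^n$ equals $-N_m(c)/\|N_m(c)\|$, so (9) and the Cauchy–Schwarz inequality force $p^i=-N_m(c)/\|N_m(c)\|$. If $\theta$ also minimizes $H^0_{c'}$ on $Z$, the same identity holds for $c'$. Then $N_m(c)$ and $N_m(c')$ are proportional, and by injectivity so are $c$ and $c'$. This is a contradiction. Hence $H^0_c$ and $H^0_{c'}$ have no common minimizer on $Z$.

*Step 5: a penalty off the finite set.* For integers $B\ge1$, let $\psi^B=\psi^0+B\operatorname{dist}(\cdot,\Omega)$. Suppose that, for every $B$, the two risks defined by $\psi^B$ have a common minimizer $\theta^B\in G$. The penalty vanishes on $Z$, so

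$$H^0_c(\theta^B)+B\sum_{(k,l)\in P}c_k\operatorname{dist}(\theta^B_k-\theta^B_l,\Omega)\le\min_ZH^0_c,$$

and likewise for $c'$. The function $H^0_c$ is bounded and $c_k>0$ on $I$. Any limit point of $\theta^B$ therefore lies in $Z$ and minimizes both $H^0_c$ and $H^0_{c'}$ there. This contradicts Step 4. So some $\psi^B$ has the property required in Step 1.

### B.3. Proof of Theorem 1

Suppose that $f$ is a local minimizer for two posteriors $\eta\ne\eta'$. It is then a local minimizer for their convex combinations. Replacing them by $(2\eta+\eta')/3$ and $(\eta+2\eta')/3$, we may assume that they have the same support. Put

$$c_k=\eta_k\gamma'(A_k(f)),\qquad c'_k=\eta'_k\gamma'(A_k(f)).$$

Since $\gamma'>0$, these vectors have the same support and are not proportional. Let $\psi,\mu,\mu',W$ be given by Lemma 4. Let $s_0,C$ be given by Lemma 3 with $\rho=\|f\|+1$.

For $s\ge s_0$, take $\lambda,a,g$ from Definition 2. If $s$ is large, then $2W\lambda\le1$, and $f$ minimizes both risks on the ball of radius $2W\lambda$ around it. Lemma 3 applies to both posteriors with $\delta=0$. By (2), $\kappa\lambda^2/a<1/s$ and $e_0/a<1/s$. Therefore

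$$F_c(f/\lambda)+F_{c'}(f/\lambda)\le\mu+\mu'+\frac{2C(W^2+1)}{s}.$$

For large $s$, this contradicts statement 2 of Lemma 4.

## Appendix C. Lipschitz derivatives

### C.1. Proof of Theorem 2

Take $d=r$, and let $J(f)$ be the $r\times M$ matrix with columns $\nabla L_k(f)$. It is locally Lipschitz in $f$. It also has rank $r$. Indeed, given $h\ne0$, choose $k$ to maximize $\langle y^k,h\rangle$. All $v_{kl}(h)$ are nonnegative and at least one is positive, so

$$\langle\nabla L_k(f),h\rangle=\gamma'(A_k(f))\sum_{l\ne k}\phi'(v_{kl}(f))\,v_{kl}(h)<0.$$

Let $\mathcal{K}_f$ be the set of $x\in[0,\infty)^M$ such that $f$ is a global minimizer of $\sum_kx_kL_k$. This is a convex cone contained in $\ker J(f)$, a space of dimension $M-r$. Call $f$ *deficient* if $\dim\mathcal{K}_f<M-r$. We show that the union $\mathcal{N}$ of the cones $\mathcal{K}_f$ over deficient $f$ is Lebesgue null in $\mathbb{R}^M$.

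Cover $\mathbb{R}^r$ by countably many closed balls $U$, on each of which a fixed $r\times r$ minor of $J$ does not vanish. By Cramer's rule, there is a Lipschitz $M\times(M-r)$ matrix function $B(f)$ on $U$ whose columns form a basis of $\ker J(f)$. The set

$$Q=\{(f,z)\in U\times\mathbb{R}^{M-r}:\ B(f)z\in\mathcal{K}_f\}$$

is closed. Its section at $f$ is convex, and has measure zero exactly when $f$ is deficient. By Tonelli's theorem, the deficient $f\in U$ form a Borel set, and the part $Q_0$ of $Q$ above them is null in $\mathbb{R}^r\times\mathbb{R}^{M-r}$. The map $(f,z)\mapsto B(f)z$ is locally Lipschitz between spaces of dimension $M$, so it sends $Q_0$ to a null set. These images cover $\mathcal{N}$.

Since $\mathcal{N}$ is a null cone, $\mathcal{N}\cap\Delta$ is null in $\Delta$. If $\eta\in\Delta\setminus\mathcal{N}$ and $f$ minimizes $R_\eta$, then $f$ is not deficient, and $\mathcal{K}_f\cap\Delta$ has dimension $M-1-r$.

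For a coercive loss, Lemma 1 provides such a minimizer for almost every $\eta$, so the loss is not proper if $r<M-1$. If $r=M-1$, each $\ker J(f)$ is a line and meets $\Delta$ at most once. This is the case proved by Saberian and Vasconcelos (2019).

## Appendix D. Approximate minimizers

### D.1. Proof of Corollary 1

The function $\eta\mapsto\inf_fR_\eta(f)$ is finite, concave, and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $\mathcal{E}$ is jointly continuous and convex in $\eta$. A continuous objective minimized over a fixed compact set admits a Borel selection of minimizers (Aliprantis and Border, 2006, Theorem 18.19). This defines $\hat\eta$.

Take $d=r$. Fix $\eta$ with positive entries, and let $z_n$ be predictions with $\mathcal{E}(z_n,\eta)\to0$. By Lemma 1, $z_n$ is bounded. By (6), $\mathcal{E}(z_n,\hat\eta(z_n))\to0$. Any limit point $(z,\eta')$ of $(z_n,\hat\eta(z_n))$ thus satisfies $\mathcal{E}(z,\eta)=\mathcal{E}(z,\eta')=0$. Theorem 1 gives $\eta'=\eta$, so $\hat\eta(z_n)\to\eta$.

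Every subsequence of $f_n$ has a further subsequence along which $\mathcal{E}(f_n(X),\eta(X))\to0$ almost surely. Along it, $\hat\eta(f_n(X))\to\eta(X)$ almost surely, and in mean by bounded convergence. This proves the first claim. The second follows because the error of the rule exceeds the Bayes error by at most $2E\|\hat\eta(f_n(X))-\eta(X)\|_\infty$.

### D.2. Proof of Theorem 3

Take $d=r$, $n=M-1$, and $\tau=1/(2M)$. The left side of (7) is bounded, so an achieved exponent can always be lowered. It therefore suffices to treat $\beta<1$.

For small $\xi>0$, choose at least $\xi^{-n}/C$ points of $\Delta_\tau$ at mutual distance at least $\xi$, and a global minimizer for each. By Lemma 1, these minimizers lie in a fixed ball of $\mathbb{R}^r$. Two of the points, $\eta$ and $\eta'$, then have minimizers $f$ and $f'$ with $\|f-f'\|\le C\xi^{n/r}$.

Let $t=\|\eta-\eta'\|\ge\xi$ and $L=(L_1,\dots,L_M)$. Since $f'$ is optimal for $\eta'$ and $L$ is locally Lipschitz,

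$$\mathcal{E}(f',\eta)=\langle\eta,L(f')-L(f)\rangle\le\langle\eta-\eta',L(f')-L(f)\rangle\le Ct\,\xi^{n/r}.$$

Applying (7) to $(f',\eta')$ gives $\hat\eta(f')=\eta'$. Applying it to $(f',\eta)$ gives $t\le C(t\,\xi^{n/r})^\beta$. Hence $\xi^{1-\beta}\le t^{1-\beta}\le C\xi^{\beta n/r}$. Letting $\xi\to0$ yields $1-\beta\ge\beta n/r$, which is the claim.

### D.3. Proof of Lemma 5

For a nonzero $b\in\mathbb{Z}^{M-1}$, write $w=\sum_{k<M}b_k(y^k-y^M)$.

1. Let $p(T)=\sum_{k<M}b_k(T^k-1)$, so that $w=t^{-1/2}(p(q),\dots,p(q^t))$. This polynomial is nonzero, has degree at most $M-1$, and vanishes at $1$. It is therefore not a multiple of the irreducible polynomial $1+T+\dots+T^{M-1}$. It follows that $\prod_{i=1}^{M-1}p(q^i)$ is a nonzero integer. The $d$ factors with $i\equiv\pm1,\dots,\pm t\pmod M$ have modulus at most $\sqrt t\,\|w\|$. The others have modulus at most $2\|b\|_1$. Hence $1\le(\sqrt t\,\|w\|)^d(2\|b\|_1)^{M-1-d}$, as required.

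2. Choose $k$ with $|b_k|\ge\|b\|_1/M$ and condition on the other codewords. The event $\|w\|\le\|b\|_1^{-\nu}$ confines $y^k$ to a ball of radius $M\|b\|_1^{-\nu-1}$. Its probability is at most $C\|b\|_1^{-(\nu+1)(d-1)}$, which is summable over $b$ when $(\nu+1)(d-1)>M-1$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Almost surely $w\ne0$ for every $b$, so a constant $c_0>0$ exists. Considering rational $\nu$ gives the statement for all $\nu$ at once.

### D.4. Proof of Theorem 4

*Step 1: construction.* Let $\sigma$ be smooth and 1-periodic, with $|\sigma|\le1$ and $\sigma(t)=t$ on $[-\frac12,\frac14]$. Put

$$\psi_j(t)=e^{-j\sigma(t)},\qquad\lambda_j=2^{-2^j},\qquad a_j=e^{-4j}\lambda_j.$$

Let $s_j\ge1$ tend to infinity so slowly that, for all large $j$, both $\phi_0$ and $|\phi_0'|$ are at least $e^{-j}$ on $[-s_j-1,s_j+1]$. Let $\chi_j$ be a smooth cutoff supported in this interval and equal to one on $[-s_j,s_j]$, with $\chi_j,\chi_j',\chi_j''$ bounded uniformly in $j$. The functions $w_j(v)=a_j\chi_j(v)\psi_j(v/\lambda_j)$ satisfy

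$$\|w_j^{(i)}\|_\infty\le Ce^{-2j}\lambda_j^{1-i},\qquad i=0,1,2.\tag{10}$$

In particular, $|w_j|\le Ce^{-j}\phi_0$ and $|w_j'|\le Ce^{-j}|\phi_0'|$ for large $j$. If $j_0$ is large enough, then

$$\phi=\phi_0+\sum_{j\ge j_0}w_j\tag{11}$$

lies in $\Phi$ and is $\epsilon$-close to $\phi_0$. It is therefore unbounded.

On any fixed interval and for all large $j$, take $g=\phi_0+\sum_{j_0\le i<j}w_i$ and $(\psi,a,\lambda)=(\psi_j,a_j,\lambda_j)$. By (10), the quantities of Lemma 3 satisfy

$$\kappa\le C\lambda_{j-1}^{-1}=C\lambda_j^{-1/2},\qquad e_0\le C\lambda_{j+1}=C\lambda_j^2.\tag{12}$$

*Step 2: reduction to two posteriors.* Fix $\gamma,\mathcal{Y},\tau$, and take $d=r$. Constants below depend only on these and on $\phi$. We show that, for all sufficiently small $\delta>0$,

$$\eta,\eta'\in\Delta_{\tau/2},\quad\mathcal{E}(f,\eta)\le\delta,\quad\mathcal{E}(f,\eta')\le\delta\quad\Longrightarrow\quad\|\eta-\eta'\|\le C\delta^{\frac1{8\nu+10}}\log^3\frac1\delta.\tag{13}$$

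This implies the theorem. Indeed, let $\eta\in\Delta_\tau$ and $\mathcal{E}(f,\eta)\le\delta$. By (6) and convexity, $\eta'=(\eta+\hat\eta(f))/2$ satisfies the hypotheses of (13). This gives (7) when the excess risk is small, and (7) is trivial otherwise.

Assume the hypotheses of (13). By Lemma 1, $f$ is bounded. The weights $c_k=\eta_k\gamma'(A_k(f))$ therefore lie in $[1/C,C]$.

*Step 3: the periodic risk.* Put $\ell_{kl}=\frac12\log(c_k/c_l)$. For $z\in\mathbb{R}^d$, let $t_{kl}(z)\in[-\frac12,\frac12)$ represent $v_{kl}(z)$ modulo one. With $\psi=\psi_j$ and $t=t_{kl}(z)$, the pair $k<l$ contributes $c_k\psi_j(t)+c_l\psi_j(-t)$ to $F_c(z)$. This contribution

$$\text{equals }\ 2\sqrt{c_kc_l}\,\cosh(jt-\ell_{kl})\ \text{ if }|t|\le\tfrac14,\qquad\text{and is at least }\ e^{j/4}/C\ \text{ otherwise}.\tag{14}$$

The second statement holds because $\sigma(-|t|)=-|t|$. Let $\mu_0=\sum_{k<l}2\sqrt{c_kc_l}$.

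*Step 4: points of small periodic risk.* We use the flatness theorem (Khinchin, 1948). For every $n$ there is a constant $\Theta_n$ such that a convex body $K\subset\mathbb{R}^n$ contains an integer point whenever

$$\max_{x\in K}\langle b,x\rangle-\min_{x\in K}\langle b,x\rangle>\Theta_n\qquad\forall b\in\mathbb{Z}^n\setminus\{0\}.$$

Let $n=M-1$ and $\xi\in(0,1)$, and let $\mathcal{B}\subset\mathbb{R}^d$ be any closed ball of radius $W$. Consider

$$K=\big\{(v_{kM}(z)-\ell_{kM}/j)_{k<M}:\ z\in\mathcal{B}\big\}+[-\xi,\xi]^n.$$

By Definition 3, its width in direction $b$ is at least $Wc_0\|b\|_1^{-\nu}+2\xi\|b\|_1$. The second term exceeds $\Theta_n$ if $\|b\|_1\ge\Theta_n/\xi$. Otherwise the first term does, provided that $W=C\xi^{-\nu}$ with $C$ large. So $\mathcal{B}$ contains a $z$ for which every $v_{kM}(z)$ is within $\xi$ of $\ell_{kM}/j$ modulo one.

Taking differences, every $v_{kl}(z)$ is within $2\xi$ of $\ell_{kl}/j$ modulo one. Now set

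$$p=\frac1{2\nu+2},\qquad\xi=\lambda_j^{p/2}.$$

For large $j$, the first case of (14) applies to all pairs, and

$$F_c(z)\le\mu_0+Cj^2\xi^2=\mu_0+Cj^2\lambda_j^p.$$

*Step 5: reading the posterior from $f$.* For large $j$ we have $2W\lambda_j\le1$, so Lemma 3 applies. Since $\lambda_j^{1/2}\xi^{-2\nu}=\lambda_j^p$, (5) and (12) give

$$F_c(f/\lambda_j)-\mu_0\le Ce^{4j}\big(\lambda_j^p+\delta/\lambda_j\big).$$

Let $x=\delta^{1/(2+p)}$, and choose $j$ with $x^2<\lambda_j\le x$. Then $j\to\infty$ as $\delta\to0$. Both $\lambda_j^p$ and $\delta/\lambda_j$ are at most $x^p$. Since $2^j\le C\log(1/\delta)$, we also have $e^{4j}\le C\log^6(1/\delta)$. Hence

$$F_c(f/\lambda_j)-\mu_0\le\Lambda,\qquad\text{where }\ \Lambda=C\delta^{\frac1{4\nu+5}}\log^6\frac1\delta.$$

For small $\delta$, this excludes the second case of (14) at $z=f/\lambda_j$. Using $2\cosh w-2\ge w^2$, we obtain

$$\big|\,j\,t_{kl}(f/\lambda_j)-\ell_{kl}\,\big|\le C\sqrt\Lambda\qquad\forall k<l.$$

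The same inequality holds for the weights of $\eta'$, with the same $t_{kl}(f/\lambda_j)$. When the two are compared, the factors $\gamma'(A_k(f))$ cancel, which leaves

$$\Big|\log\frac{\eta_k}{\eta'_k}-\log\frac{\eta_l}{\eta'_l}\Big|\le C\sqrt\Lambda\qquad\forall k,l.$$

Since both vectors sum to one, the numbers $\log(\eta_k/\eta'_k)$ can be neither all positive nor all negative. Each is therefore at most $C\sqrt\Lambda$ in absolute value. This gives $\|\eta-\eta'\|\le C\sqrt\Lambda$, which is (13).
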